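# Provably Sample-Efficient Learning with Realizability Alone in Short-Memory Low-Rank POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observable Markov decision processes (POMDPs) with rich observations whose latent state can be decoded from the last $L$ steps. Known value-based algorithms for this setting require Bellman completeness, and Efroni et al. (2022) asked whether that assumption can be removed. We show that it can. If the latent transitions have rank $d$ and a class $\mathcal Q$ contains the optimal value function, then $\tilde O\big(A^LH^3d^4(d^2+\log|\mathcal Q|)/\epsilon^2\big)$ episodes suffice to learn an $\epsilon$-optimal policy, where $A$ is the number of actions and $H$ is the horizon. The factor $A^L/\epsilon^2$ is unavoidable. Our algorithm steps back $L$ steps to a low-rank transition, as in Guo et al. (2023), and there replaces the agent's memory by one recorded in another episode. We then extend the guarantee to learning from a decoder class alone, and to low-rank POMDPs that are not decodable.

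## 1 Introduction

A common response to partial observability is to give the agent a stack of its last $L$ observations and actions. The *$L$-step decodable* POMDP (Efroni et al., 2022) models this practice: observations may be arbitrarily complex, but a window of length $L$ determines the latent state. For $L=1$ this is the block MDP. There, polynomial sample complexity needs only *realizability*, meaning that the learner has a class containing the optimal value function $Q^*$ (Jiang et al., 2017).

For $L\ge2$, the known guarantees need much more. Value-based methods assume *completeness*: the learner has a second class containing the Bellman backup of every candidate, including the wrong ones (Efroni et al., 2022; Uehara et al., 2022b). Model-based methods assume a class containing the distribution of the raw observations (Zhan et al., 2023; Guo et al., 2023). Efroni et al. prove that OLIVE, the algorithm that handles $L=1$, needs a number of samples linear in the number of observations already for $L=2$. They leave the removal of completeness as an open problem.

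There are two obstacles. (1) An agent with a sliding window carries information across every transition, so its Bellman errors have high rank even when the environment has low rank. (2) The importance weights that would repair this depend on the unknown emissions, and no small class containing them is available in advance. This leads to our question:

> *Is realizability alone enough for sample-efficient reinforcement learning with a short-term memory?*

We prove that it is. Our starting point is the $L$-step back argument of Guo et al. (2023). It controls a function of the current window through the low-rank transition $L$ steps earlier, using two buffers that end with $L$ and $2L$ uniform actions. Guo et al. use it to justify an exploration bonus in a fitted model. We use it to build tests of the Bellman equation without a model.

For (1), we evaluate a candidate as if its memory $L$ steps ago had been a fixed *reference memory*. The resulting errors have rank $d$, and a trace argument shows that they detect every bad candidate. For (2), we draw reference memories from the $2L$-step buffer. A second step back bounds how often that buffer can lack a useful memory.

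| Algorithm | Prior knowledge | Episodes |
|---|---|---|
| OLIVE (Jiang et al., 2017) | $Q^*\in\mathcal Q$ | $\Omega(\lvert\mathcal O\rvert)$ for $L=2$ |
| $m$-GOLF (Efroni et al., 2022) | $Q^*\in\mathcal Q$ and a complete class $\mathcal G$ | $A^LH^3d\log\lvert\mathcal G\rvert/\epsilon^2$ |
| Uehara et al. (2022b) | Actors, critics, complete discriminators | Polynomial in $A^L,H,d,1/\epsilon$ and log class sizes |
| PORL$^2$ (Guo et al., 2023) | Model class $\mathcal M$, including emissions | $A^{2L}H^5d^4\log\lvert\mathcal M\rvert/\epsilon^2$ |
| **This paper** | $Q^*\in\mathcal Q$ | $A^LH^3d^4(d^2+\log\lvert\mathcal Q\rvert)/\epsilon^2$ |

*Table 1. Guarantees for rank-$d$, $L$-step decodable POMDPs, up to logarithmic factors. Guo et al. normalize each reward, whereas Efroni et al. and we normalize the return.*

## 2 Related Work

**Learning with a short memory.** The closest work is Efroni et al. (2022). They introduced exploration by $L$ uniform actions and the *moment-matching policy*, on which the analysis of Guo et al. also rests. That policy is unknown to the learner. Completeness lets them confine it to the analysis, while our proof does not use it at all. Likelihood methods cover decodable POMDPs when a model class is given (Zhan et al., 2023; Liu et al., 2023; Chen et al., 2023). Dobson et al. (2026) study planning in a known model under a different notion of decodability.

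**Learning without completeness.** Our outer loop and our notion of a valid hypothesis come from OLIVE. Mhammedi et al. (2024) learn from realizability and coverability, but they must reset to previously visited states. Amortila et al. (2024) test weighted Bellman errors, given a class containing the relevant density ratios. We use neither resets nor such a class.

**Techniques.** The step-back argument originates with Agarwal et al. (2020) and Uehara et al. (2022a). The planner of Guo et al. appends stored observations to arbitrary windows, and our tests splice stored data in the opposite direction. Our weights come from a noisy power method (cf. Hardt and Price, 2014). That eigenvectors of a sparsely sampled asymmetric matrix can remain informative is known from matrix completion (Bordenave et al., 2023). We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and the standard median-of-means device. We prove the statements we need.

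## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\tilde O$ hides factors polynomial in $\log(2dHA^L/(\epsilon\delta))$. All spaces are standard Borel and all functions are measurable.

**POMDP setting.** There are latent states $\mathcal S$, observations $\mathcal O$, and a set $\mathcal A$ of $A$ actions. An episode starts from $s_1\sim d_0$. At step $h\in[H]$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$ and plays $a_h$, and the state moves to $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. A final observation $o_{H+1}$ ends the episode.

The observed rewards $r_h=r_h(o_h,a_h,o_{h+1})\in[0,1]$ satisfy $\sum_hr_h\le1$ almost surely. Let $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. The expected return of a policy is $J(\pi)$, and $J^*$ is its optimum over all history-dependent policies.

**Low-rank transitions.** We assume throughout that
$$\mathbb P_h(\cdot\mid s,a)=\langle\psi_h(s,a),\omega_h(\cdot)\rangle ,$$
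where $\psi_h$ is a bounded map into $\mathbb R^d$ and $\omega_h$ is a vector of $d$ finite signed measures. The learner knows only $d$. For finite $\mathcal S$ one may take $d=|\mathcal S|$. To cover the initial distribution, set $\psi_0\equiv e_1$ and $\omega_0=(d_0,0,\dots,0)$.

**$L$-memory hypotheses.** The window at step $h$ is $z_h=(o_{h-L+1},a_{h-L+1},\dots,a_{h-1},o_h)$. Entries with index below $1$ are always omitted. A *hypothesis* $f$ consists of a policy $\pi_h^f(\cdot\mid z_h)$ and values $V_h^f(z_h)\in[0,1]$, both defined on all windows, with $V^f_{H+1}=0$. Put
$$\Delta_h^f=V_h^f(z_h)-r_h-V_{h+1}^f(z_{h+1}),\qquad \mathcal E_h(f)=\mathbb E^{\pi^f}[\Delta_h^f],\qquad \bar V(f)=\mathbb E[V_1^f(o_1)].$$
Then $\Delta^f_h\in[-2,1]$, and telescoping gives
$$\bar V(f)-J(\pi^f)=\sum_{h=1}^H\mathcal E_h(f).\tag{1}$$

**Memories and segments.** Fix $h$ and let $t=\max\{1,h-L+1\}$. Define the *memory* and the *segment*
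$$Y=(o_j,a_j)_{j=t-L+1}^{t-1},\qquad W=(o_t,a_t,\dots,o_h,a_h,o_{h+1}).$$
We drop $h$ from the notation when it is fixed. The error $\Delta^f=\Delta^f(W)$ depends on the segment alone.

Any memory $y$ can be concatenated with any segment $w$. Let $z_j(y,w)$ be the window at step $j$ of the result, and define
$$\Lambda^f(y,w)=\prod_{j=t}^hA\,\pi_j^f\big(a_j\mid z_j(y,w)\big)\in[0,D],\qquad D:=A^L .$$
Finally, $\pi\circ_nU$ is the policy that follows $\pi$ through step $h-n$ and acts uniformly afterwards.

## 4 Decodable POMDPs with Realizability Alone

**Assumption 1 (Decodability).** The conditional law of $s_{h+1}$ given $\tau_h$ depends only on $(z_h,a_h)$.

This holds whenever $s_h$ is a function of $z_h$, as in Efroni et al. By backward induction, it makes $Q_h^*$ a function of the window and the action.

**Assumption 2 (Realizability).** The learner has a finite class $\mathcal Q$ of tuples $(Q_h)_{h\in[H]}$ with $Q_h(z_h,a)\in[0,1]$. One of them equals $Q^*$ almost surely under every policy.

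A small complete class cannot be derived from $\mathcal Q$ in advance. For example, take $L=2$, one latent state and no reward. Let $\mathcal Q$ contain $Q^*=0$ and one wrong candidate with $Q_{h+1}=\mathbf 1\{o_h=o_{h+1}\}$. If step $h+1$ always emits $x$, that candidate's backup is $\mathbf 1\{o_h=x\}$. A class that is complete for every $x$ therefore has at least $|\mathcal O|$ members.

We turn each $Q\in\mathcal Q$ into a hypothesis by taking its greedy policy and $V_h=\max_aQ_h(\cdot,a)$. Call the resulting class $\mathcal F$.

### 4.1 Algorithm Description

A *weight* is a bounded real function $u$ of the memory. Let $\mathcal D$ consist of $R$ groups of $n_1$ pairs $(Y_i,W_i)$. Given $u$, a reference memory $y$ and a hypothesis $f$, a group *rejects* if
$$\Big|\frac1{n_1}\sum_iu(Y_i)\,\Lambda^f(y,W_i)\,\Delta^f(W_i)\Big|>\beta\Big(\frac1{n_1}\sum_iu(Y_i)^2\Big)^{1/2}.\tag{2}$$
We say that $f$ *fails* $\mathrm{Test}(\mathcal D,u,y)$ if at least half the groups reject.

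The real memory $Y_i$ enters (2) only through the weight, and the policy is shown $y$ in its place. The spliced windows may be impossible in the environment. This is harmless, because they serve only to choose actions.

**Algorithm 1: Memory-Swap Elimination**

1. From $n_0$ initial observations, compute the empirical estimate $\hat V(f)$ of $\bar V(f)$ for every $f\in\mathcal F$.
2. For $k=1,\dots,K$:
   - **Select.** Let $\mathcal F_k$ contain the hypotheses that pass $\mathrm{Test}(\mathcal D_j,u,y)$ for all $j,j'<k$ with $h_j=h_{j'}$, all $u\in\mathcal U_j$ and all $y\in\mathcal D'_{j'}$. Choose $f_k\in\arg\max_{f\in\mathcal F_k}\hat V(f)$.
   - **Evaluate.** Estimate every $\mathcal E_h(f_k)$ from $n_0$ episodes of $\pi^{f_k}$. If all estimates lie in $[-2\theta,2\theta]$, return $\pi^{f_k}$. Otherwise let $h_k$ be a step where this fails.
   - **Collect** at step $h_k$. Draw $Rn_1$ pairs $(Y,W)$ from $\pi^{f_k}\circ_LU$ to form $\mathcal D_k$. Draw $n_2$ memories from $\pi^{f_k}\circ_{2L}U$ to form $\mathcal D'_k$.
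   - **Build weights.** Let $\mathcal U_k$ be the union of the outputs of $R_0$ independent calls to Algorithm 2 on $(f_k,h_k)$.
3. If some $\mathcal F_k$ is empty or the loop ends, return any policy.

**Algorithm 2: Weights by Power Iteration** (input $f,h$)

1. From $\pi^f\circ_LU$, draw $N$ *seed* segments and $T$ batches of $n$ pairs.
2. For each seed $w$, set $u_0=\Lambda^f(\cdot,w)$, and for $i\in[T]$ set
$$u_i(\cdot)=\frac1n\sum_{(Y,W)\in\text{batch }i}u_{i-1}(Y)\,\Delta^f(W)\,\Lambda^f(\cdot,W).$$
3. Return all $N(T+1)$ functions.

**Remark 1 (Computation).** The running time is polynomial in $|\mathcal F|$ and the number of episodes. Like OLIVE and $m$-GOLF, the algorithm maintains a version space. We do not claim the oracle efficiency of PORL$^2$.

### 4.2 Analysis

Set
$$\theta=\frac{\epsilon}{6H},\qquad\lambda=\frac\theta{2d},\qquad\alpha=\frac\lambda{32},\qquad p_0=\frac{\alpha^2}{2D}.$$
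Let $m$ be the least positive integer with $2^m>(1+8md/p_0^2)^d$, so that $m=\tilde O(d)$. With $K=2Hm$ and $\Gamma=KH|\mathcal F|$, set
$$
\begin{aligned}
&\beta=\frac{\alpha}{6\sqrt m},&&q=\frac{p_0}{\sqrt{2m}},&&T=\Big\lfloor\log_2\frac{2d\sqrt D}\lambda\Big\rfloor+1,\\
&n=\Big\lceil\frac{2048\,d^2TD}{\lambda^2}\Big\rceil,&&N=64dnT,&&R_0=\Big\lceil\log_2\frac{4K}\delta\Big\rceil,\\
&n_0=\Big\lceil\frac5{\theta^2}\log\frac{16\Gamma}\delta\Big\rceil,&&n_1=\Big\lceil\frac{128D}{\beta^2}\Big\rceil,&&n_2=\Big\lceil\frac1q\log\frac{4\Gamma^2}\delta\Big\rceil,
\end{aligned}
$$
and $R=\lceil8\log(8\Gamma^3R_0NTn_2/\delta)\rceil$.

**Theorem 1 (Sample complexity without completeness).** Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a policy $\hat\pi$ with $J(\hat\pi)\ge J^*-\epsilon$. The number of episodes is
$$\tilde O\left(\frac{A^LH^3d^4\,(d^2+\log|\mathcal Q|)}{\epsilon^2}\right).$$

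The bound does not involve $|\mathcal S|$ or $|\mathcal O|$. Compared with $m$-GOLF, dropping completeness costs only a polynomial in $d$ and logarithmic factors. The dependence on $A^L/\epsilon^2$ matches the $\Omega(A^L/\epsilon^2)$ lower bound of Efroni et al. (2022, Proposition 3.3).

## 5 Low-Rank POMDPs beyond Decodability

The proof of Theorem 1 uses decodability only to ensure that some hypothesis satisfies the Bellman equation. We now assume just that, in an approximate and averaged form.

**Definition 1 (Validity).** A hypothesis $f$ is *$\eta$-valid* if, for every $h$ and every history-dependent policy $\sigma$ that plays $\pi_h^f(\cdot\mid z_h)$ at step $h$,
$$\mathbb E^\sigma\Big[\big(\mathbb E^\sigma[\Delta_h^f\mid\tau_{h-1}]\big)^2\Big]\le\eta^2 .$$

From now on let $\eta=\beta/6$. Thus $1/\eta=\tilde O(Hd^{3/2}/\epsilon)$, with only logarithmic dependence on $A^L$.

**Theorem 2 (Sample complexity in low-rank POMDPs).** Consider any rank-$d$ POMDP and any finite class $\mathcal F$ of $L$-memory hypotheses. With probability at least $1-\delta$, Algorithm 1 returns $\hat\pi$ with
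$$J(\hat\pi)\ge J(\pi^f)-\epsilon\qquad\text{for every $\eta$-valid }f\in\mathcal F .$$
It uses $\tilde O\big(A^LH^3d^4(d^2+\log|\mathcal F|)/\epsilon^2\big)$ episodes.

Each consequence below holds with probability at least $1-\delta$. The first says that a class of representations is all the prior knowledge needed, as in block MDPs.

**Corollary 1 (Decoder class).** Suppose $|\mathcal S|=S$ and $r_h$ depends only on $o_{h+1}$, as in Efroni et al. Suppose a known finite class $\Phi$ contains a tuple $\phi^*$ with $s_h=\phi_h^*(z_h)$ almost surely under every policy. Then an $\epsilon$-optimal policy can be learned from $\tilde O\big(A^LH^3S^4(S^2+SH+\log|\Phi|)/\epsilon^2\big)$ episodes.

**Corollary 2 (Approximately short memory).** Suppose some $Q\in\mathcal Q$ satisfies, for every $h$ and every policy $\sigma$,
$$\mathbb E^\sigma\max_a\big(Q_h(z_h,a)-Q_h^*(\tau_{h-1},o_h,a)\big)^2\le\eta^2/4 .$$
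Then Theorem 1 holds without Assumptions 1 and 2, with accuracy $2\epsilon$.

Write $z_h^-$ for the window without $o_h$. Following Uehara et al. (2022b), a *value link function* of an $L$-memory policy $\pi$ is a tuple $V$ such that $\mathbb E[V_h(z_h)\mid z_h^-,s_h]$ equals the expected remaining return of $\pi$ from $(z_h^-,s_h)$.

**Corollary 3 (Link functions).** Let $\Pi$ be a finite class of $L$-memory policies and $\mathcal V$ a finite class of tuples bounded in absolute value by $C_0\ge1$. One can compete within $\epsilon$ with every $\pi\in\Pi$ that has a link function in $\mathcal V$, using $\tilde O\big(C_0^2A^LH^3d^4(d^2+\log(|\Pi||\mathcal V|))/\epsilon^2\big)$ episodes.

For comparison, the rank parameter of Uehara et al. in tabular observable POMDPs is $(|\mathcal O|A)^{L-1}S$. They reduce it to the latent rank by adding discriminators, which Corollary 3 does not need.

## 6 Highlights of the Analysis

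Fix $h$. For $g\in\mathcal F$, let $\mu^g$ be the law of $(Y,W)$ under $\pi^g\circ_LU$. Let $\nu^g$ be its $Y$-marginal, and let $\|\cdot\|_g$ be the norm of $L^2(\nu^g)$. Let $\tilde\nu^g$ be the law of $Y$ under $\pi^g\circ_{2L}U$. The mean of the statistic in (2) is
$$(B^{g,f}u)(y)=\mathbb E_{\mu^g}\big[u(Y)\Lambda^f(y,W)\Delta^f(W)\big].$$

**Stepping back with a swapped memory.** Once the memory is fixed, the past affects the segment only through one low-rank transition.

**Lemma 1.**

- (a) $(B^{g,f}u)(y)$ is the inner product of a vector in $\mathbb R^d$ depending only on $(g,u)$ with one depending only on $(f,y)$. Moreover $|(B^{g,f}u)(y)|\le2\|u\|_g$.
- (b) For a set $E$ of memories, $\tilde\nu^g(E)$ is the inner product of a vector in $\mathbb R^d$ depending only on $g$ with one depending only on $E$. Moreover $\nu^g(E)\le D\,\tilde\nu^g(E)$.

**Test guarantee.** Acting on a false memory is itself a legitimate policy, so valid hypotheses pass.

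**Lemma 2.** Fix $g,u,f,y$ and draw $\mathcal D$ from $\mu^g$. If $f$ is $\eta$-valid, it fails $\mathrm{Test}(\mathcal D,u,y)$ with probability at most $e^{-R/8}$. If $|(B^{g,f}u)(y)|>4\beta\|u\|_g$, it passes with probability at most $e^{-R/8}$.

**The Bellman error is a trace.** The operator $B^{f,f}$ has a kernel indexed by a real memory and a reference memory. Running $\pi^f$ makes the two equal, so $\mathcal E_h(f)$ is the trace of this operator. In rank $d$, a large trace forces a large eigenvalue, and Algorithm 2 exploits that eigenvalue.

Call a weight $u$ *revealing* for $(f,h)$ if $\|u\|_f>0$ and its *witness set*
$$E=\big\{y:|(B^{f,f}u)(y)|\ge\alpha\|u\|_f\big\}$$
satisfies $\nu^f(E)\ge\alpha^2/2$.

**Lemma 3.** If $|\mathcal E_h(f)|\ge\theta$, then with probability at least $1/2$ some output of Algorithm 2 is revealing for $(f,h)$.

**Two kinds of progress.** Consider a round that does not return. If an earlier reference memory lies in its witness set, the round contributes a new direction to the factorization in Lemma 1(a). Otherwise it contributes a new direction to the factorization in Lemma 1(b). Each can happen only $\tilde O(d)$ times per step.

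## 7 Conclusion

Realizability alone suffices for learning in multi-step decodable POMDPs, with the optimal dependence on $A^L/\epsilon^2$ up to logarithmic factors. This answers the question of Efroni et al. (2022). We have not determined the optimal powers of $d$ and $H$, or whether Corollary 1 can be achieved with supervised learning oracles alone.

## Appendix A. Technical Lemmas

**Lemma 4 (Barycentric spanner).** Suppose a finite family of real vectors spans a space of dimension at most $d$. Then it has at most $d$ members of which every member is a linear combination with coefficients in $[-1,1]$.

*Proof.* Among the bases of the span drawn from the family, take one whose determinant is largest in absolute value. Apply Cramer's rule. ∎

**Lemma 5 (Elliptical potential).** Let $b\ge p_0$. No real $m\times m$ matrix $X$ of rank at most $d$, with entries in $[-2,2]$, satisfies both $|X_{kk}|\ge b$ for all $k$ and $|X_{jk}|\le b/\sqrt{2m}$ for all $j<k$.

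*Proof.* Suppose $X$ does. Applying Lemma 4 to its rows gives $X_{jk}=\langle x_j,x_k'\rangle$ with $x_j\in[-1,1]^d$ and $x'_k\in[-2,2]^d$. Let
$$\Sigma_k=\frac{b^2}{8d}I+\sum_{j<k}x_jx_j^\top .$$
Then $\|x_k'\|_{\Sigma_k}^2\le b^2/2+b^2/2$, so Cauchy–Schwarz gives $\|x_k\|_{\Sigma_k^{-1}}\ge1$. Hence $\det\Sigma_{k+1}\ge2\det\Sigma_k$. By the AM–GM inequality, $\det\Sigma_{m+1}\le(b^2/(8d)+m)^d$. Therefore $2^m\le(1+8md/b^2)^d$, contradicting the choice of $m$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 1

Let $\mathbb E_s$ denote expectation over $W$ when $s_t=s$ and actions are uniform. Under $\mu^g$, the segment has this law given $s_t=s$ and everything before step $t$.

Let $\sigma^{f,y}$ be the policy that plays $\pi_j^f(\cdot\mid z_j(y,W))$ at steps $j=t,\dots,h$. Its likelihood ratio against uniform actions is $\Lambda^f(y,W)$. Hence, for all $s$ and $y$,
$$\mathbb E_s\Lambda^f(y,W)=1,\qquad\mathbb E_s\Lambda^f(y,W)^2\le D.\tag{3}$$
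Taking $y$ to be the real memory gives
$$\mathcal E_h(f)=\mathbb E_{\mu^f}[\Lambda^f(Y,W)\Delta^f(W)].\tag{4}$$

Put $\bar\psi^g(y)=\mathbb E^{\pi^g}[\psi_{t-1}(s_{t-1},a_{t-1})\mid Y=y]$. Given $Y=y$, the law of $s_t$ is $\langle\bar\psi^g(y),\omega_{t-1}\rangle$. So for bounded $F$,
$$\mathbb E_{\mu^g}F(Y,W)=\int\Big\langle\bar\psi^g(y),\int\mathbb E_sF(y,W)\,\omega_{t-1}(ds)\Big\rangle\,\nu^g(dy).\tag{5}$$
In particular,
$$(B^{g,f}u)(y)=\Big\langle\int u\,\bar\psi^g\,d\nu^g,\ \int\mathbb E_s[\Lambda^f(y,W)\Delta^f(W)]\,\omega_{t-1}(ds)\Big\rangle .$$
By (3), $|(B^{g,f}u)(y)|\le2\,\mathbb E|u(Y)|\le2\|u\|_g$. This proves (a).

For (b), let $t'=\max\{1,h-2L+1\}$. The memory depends only on steps $t',\dots,t-1$, where $\pi^g\circ_{2L}U$ acts uniformly. Therefore
$$\tilde\nu^g(E)=\Big\langle\mathbb E^{\pi^g}\psi_{t'-1}(s_{t'-1},a_{t'-1}),\ \int\Pr{}^{\mathrm{unif}}(Y\in E\mid s_{t'}=s)\,\omega_{t'-1}(ds)\Big\rangle .$$
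The likelihood ratio of $\pi^g$ against uniform actions on these steps is at most $A^{t-t'}\le D$, which gives the inequality. ∎

### B.2 Proof of Lemma 2

For one group, write (2) as $|\hat B|>\beta\hat u$. We show that the group gives the wrong verdict with probability at most $1/4$. Hoeffding's inequality over the $R$ groups then proves both claims.

*Valid $f$.* Let $b(\tau_{t-1})=\mathbb E[\Lambda^f(y,W)\Delta^f(W)\mid\tau_{t-1}]$. This equals $\mathbb E^\sigma[\Delta_h^f\mid\tau_{t-1}]$, where $\sigma$ follows $\pi^g$ before step $t$ and $\sigma^{f,y}$ from then on. The window $z_h$ lies inside the segment, so at step $h$ the policy $\sigma$ applies $\pi^f_h$ to the real window. Validity and Jensen's inequality give $\mathbb Eb^2\le\eta^2$.

By Markov's inequality, the group average of $b^2$ exceeds $\beta^2/4$ with probability at most $1/9$. Condition on histories $\tau_{t-1}$ for which it does not. By Cauchy–Schwarz, the conditional mean of $\hat B$ is at most $\beta\hat u/2$ in absolute value. By (3), its conditional variance is at most $4D\hat u^2/n_1$.

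If $\hat u=0$, the group does not reject. Otherwise Chebyshev's inequality bounds the rejection probability by $16D/(n_1\beta^2)\le1/8$. Finally, $1/9+1/8<1/4$.

*Large mean.* By Markov's inequality, $\hat u\le3\|u\|_g$ except with probability $1/9$. By (3) and Chebyshev's inequality, $|\hat B-(B^{g,f}u)(y)|\le\beta\|u\|_g$ except with probability $4D/(n_1\beta^2)\le1/32$. When both hold, $|\hat B|>3\beta\|u\|_g\ge\beta\hat u$, and the group rejects. ∎

### B.3 Proof of Lemma 3

We drop the index $f$. Write $\nu(F)=\int F\,d\nu$, and let $\mathbb E$ refer to $(Y,W)\sim\mu$. Define
$$c(w)=\|\Lambda(\cdot,w)\|,\qquad x(w)=\frac{\nu\big(\Lambda(\cdot,w)\,\bar\psi\big)}{c(w)}\in\mathbb R^d,$$
with $x(w)=0$ when $c(w)=0$. By (3) and Fubini's theorem,
$$\mathbb E[c(W)^2\mid Y]\le D.\tag{6}$$

**Step 1: The seeds represent most segments.** Let $\Omega$ be the set of $w$ for which $x(w)$ is a linear combination of the seed vectors $x(W_1),\dots,x(W_N)$ with coefficients of $\ell_1$-norm at most $d$. Given the seeds, let $p=\mu(W\notin\Omega)$.

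By Lemma 4, among any $N+1$ vectors in $\mathbb R^d$, at most $d$ fail to be such a combination of the others. By exchangeability, the mean of $p$ is at most $d/(N+1)$. So with probability at least $7/8$,
$$p\le\frac{8d}N=\frac1{8nT},\qquad\text{and hence}\qquad2\sqrt{Dp}\le\frac\lambda{64}.$$
Fix seeds for which this holds, and define
$$(B_\Omega u)(y)=\mathbb E\big[u(Y)\mathbf 1_\Omega(W)\Delta(W)\Lambda(y,W)\big].$$
Minkowski's inequality, Cauchy–Schwarz and (6) give
$$\|Bu-B_\Omega u\|\le2\,\mathbb E\big[|u(Y)|\,c(W)\mathbf 1_{\Omega^c}(W)\big]\le2\sqrt{Dp}\,\|u\|\le\frac\lambda{64}\|u\|.\tag{7}$$

**Step 2: There is a large eigenvalue.** Let
$$\chi(y)=\int\mathbb E_s[\mathbf 1_\Omega(W)\Delta(W)\Lambda(y,W)]\,\omega_{t-1}(ds),\qquad C=\nu(\bar\psi\chi^\top)\in\mathbb R^{d\times d}.$$
By (5),
$$B_\Omega u=\chi^\top\nu(\bar\psi u),\qquad\operatorname{tr}C=\mathbb E[\mathbf 1_\Omega(W)\Delta(W)\Lambda(Y,W)].$$
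By (3), (4) and Cauchy–Schwarz, $|\operatorname{tr}C-\mathcal E_h(f)|\le2\sqrt{Dp}\le\theta/2$. Thus $|\operatorname{tr}C|\ge\theta/2$, and $C$ has an eigenvalue $\zeta\in\mathbb C$ with $|\zeta|\ge\theta/(2d)=\lambda$.

Choose a nonzero $\xi\in\mathbb C^d$ with $\xi^\top C=\zeta\xi^\top$, and set $v=\xi^\top\bar\psi$. Since $\nu(v\chi^\top)=\zeta\xi^\top\ne0$, we can scale $\xi$ so that $\|v\|=1$. For every bounded $u$, real or complex,
$$\nu(v\,B_\Omega u)=\xi^\top C\,\nu(\bar\psi u)=\zeta\,\nu(vu).\tag{8}$$
Define the *overlap* $\rho(u)=|\nu(vu)|/\|u\|\le1$, with $\rho(u)=0$ when $\|u\|=0$.

**Step 3: The best seed controls the noise.** We have $\rho(\Lambda(\cdot,w))=|\xi^\top x(w)|$. Let $M$ be the largest value of this quantity over the seeds. By the definition of $\Omega$, $|\xi^\top x(w)|\le dM$ for all $w\in\Omega$. Put
$$Z_u=u(Y)\mathbf 1_\Omega(W)\Delta(W)\,\nu\big(v\,\Lambda(\cdot,W)\big).$$
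The last factor equals $c(W)\,\xi^\top x(W)$. By (8) and (6),
$$\mathbb EZ_u=\zeta\,\nu(vu),\qquad\mathbb E|Z_u|^2\le4d^2M^2D\|u\|^2.\tag{9}$$
Taking $u$ to be the complex conjugate of $v$ gives $\lambda\le2dM\sqrt D$. Hence $M>0$ and $2^TM>1$.

**Step 4: The overlap doubles until a good weight appears.** Let $u_0$ come from a seed with overlap $M$. Run the iteration of Algorithm 2 with a factor $\mathbf 1_\Omega(W)$ inserted in every summand. This agrees with the actual iteration except with probability $nTp\le1/8$.

Given $u_{i-1}=u$, the function $u_i$ is an average of $n$ independent elements of $L^2(\nu)$. Each has mean $B_\Omega u$ and, by (6), second moment at most $4D\|u\|^2$. Also, $\nu(vu_i)$ is an average of $n$ independent copies of $Z_u$. Chebyshev's inequality, (9) and the choice of $n$ show that each of
$$\|u_i-B_\Omega u\|\le\frac\lambda8\|u\|,\qquad|\nu(vu_i)-\zeta\,\nu(vu)|\le\frac{\lambda M}8\|u\|\tag{10}$$
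fails with probability at most $1/(8T)$. The total failure probability, including Step 1, is at most $1/8+1/8+1/4=1/2$. Assume that no failure occurs.

Suppose $u=u_{i-1}$ satisfies $\rho(u)\ge M$ and $\|Bu\|<\lambda\|u\|/16$. By (7) and (10),
$$\|u_i\|\le\Big(\frac1{16}+\frac1{64}+\frac18\Big)\lambda\|u\|\le\frac\lambda4\|u\|,\qquad|\nu(vu_i)|\ge\frac78\lambda\,\rho(u)\|u\|.$$
So $\|u_i\|>0$ and $\rho(u_i)\ge2\rho(u)$. This cannot happen $T$ times in a row, because $2^TM>1$. Some iterate $u$ therefore has $\|u\|>0$ and $\|Bu\|\ge\lambda\|u\|/16=2\alpha\|u\|$.

By Lemma 1(a), $|Bu|\le2\|u\|$ everywhere. The witness set $E$ of this iterate thus satisfies $4\alpha^2\le\alpha^2+4\nu(E)$. Hence $\nu(E)\ge\alpha^2/2$. ∎

### B.4 Completing the proof

**The good event.** To handle adaptivity, draw all episodes independently in advance. For each $(k,g)\in[K]\times\mathcal F$, draw the evaluation episodes that round $k$ would use if $f_k=g$. For each of the $\Gamma$ *cells* $(k,g,h)$, draw the two buffers and the episodes of Algorithm 2 that it would use if also $h_k=h$. The algorithm reads the entries it needs, which leaves its law unchanged.

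Assign to each cell its first revealing weight and that weight's witness set. If it has no revealing weight, assign the empty set. Each of the following events fails with probability at most $\delta/4$.

1. *Every estimate of $\bar V(g)$ and of $\mathcal E_h(g)$ is within $\theta$ of its mean.* There are at most $2\Gamma$ estimates. By Hoeffding's inequality, each fails with probability at most $2e^{-n_0\theta^2/5}$.
2. *Every visited cell with $|\mathcal E_{h_k}(f_k)|\ge\theta$ has a revealing weight.* The episodes in that cell are independent of the choice of $(f_k,h_k)$. Lemma 3 bounds the failure probability by $K2^{-R_0}$.
3. *For every cell $(k,g,h)$ and every set $E$ assigned to a cell of step $h$, if $\tilde\nu^g(E)\ge q$ then the memory buffer of $(k,g,h)$ meets $E$.* The memory buffers are independent of the sets. The failure probability is at most $\Gamma^2e^{-qn_2}$.
4. *Neither error of Lemma 2 occurs for any $f\in\mathcal F$, any cell's data, any weight of that cell, and any memory stored in a cell of the same step.* The test data are independent of all weights and stored memories. There are at most $2\Gamma^3R_0NTn_2$ such tests, and each errs with probability at most $e^{-R/8}$.

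Assume all four events hold. If no hypothesis is $\eta$-valid, the performance claim is vacuous. Otherwise, event 4 keeps every $\eta$-valid hypothesis in every $\mathcal F_k$.

**The algorithm returns.** Suppose that all $K=2Hm$ rounds pass without a return. Then some step $h$ equals $h_k$ in at least $2m$ rounds. Consider only those rounds. By events 1 and 2, each has a revealing weight $u^k$ with witness set $E_k$.

Call round $k$ a *hit* if $E_k$ meets $\mathcal D_j'$ for some earlier such round $j$, and a *miss* otherwise. There are at least $m$ hits or at least $m$ misses.

Suppose there are $m$ hits. For each, choose a memory $y_k\in E_k$ stored before round $k$. Index a matrix by these rounds:
$$X_{jk}=\frac{(B^{f_j,f_k}u^j)(y_k)}{\|u^j\|_{f_j}} .$$
By Lemma 1(a), it has rank at most $d$ and entries in $[-2,2]$. Since $y_k\in E_k$, we have $|X_{kk}|\ge\alpha$. For $j<k$, the hypothesis $f_k$ passed $\mathrm{Test}(\mathcal D_j,u^j,y_k)$, so event 4 gives $|X_{jk}|\le4\beta\le\alpha/\sqrt{2m}$. This contradicts Lemma 5 with $b=\alpha$.

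Suppose there are $m$ misses. Index a matrix by these rounds:
$$X_{jk}=\tilde\nu^{f_j}(E_k)\in[0,1].$$
By Lemma 1(b), it has rank at most $d$, and $X_{kk}\ge\nu^{f_k}(E_k)/D\ge p_0$. For $j<k$, the buffer $\mathcal D'_j$ does not meet $E_k$, so event 3 gives $X_{jk}<q=p_0/\sqrt{2m}$. This contradicts Lemma 5 with $b=p_0$.

**The output is good.** Suppose round $k$ returns, and let $f$ be $\eta$-valid. For every $h$ we have $|\mathcal E_h(f_k)|\le3\theta$ and $|\mathcal E_h(f)|\le\eta\le\theta$. The choice of $f_k$ gives $\bar V(f_k)\ge\bar V(f)-2\theta$. Applying (1) twice,
$$J(\pi^{f_k})\ge\bar V(f)-2\theta-3H\theta\ge J(\pi^f)-2\theta-4H\theta\ge J(\pi^f)-\epsilon .$$

**Number of episodes.** There are at most $K=\tilde O(Hd)$ rounds. Each uses
$$R_0(N+nT)=\tilde O\Big(\frac{d^5D}{\theta^2}\Big)$$
episodes to build weights, and
$$n_0+Rn_1+n_2=\tilde O\Big(\frac{d^3D\,(1+\log|\mathcal F|)}{\theta^2}\Big)$$
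other episodes. Substituting $D=A^L$ and $\theta=\epsilon/(6H)$ gives the stated bound. ∎

## Appendix C. Remaining Proofs of Sections 4 and 5

**Theorem 1.** The hypothesis built from $Q^*$ has an optimal policy. When its greedy action is played at step $h$, the Bellman equation gives $\mathbb E[\Delta_h\mid\tau_h]=0$. It is therefore $0$-valid, and Theorem 2 applies. ∎

**Corollary 1.** Let $\mathcal F$ consist of all compositions of a decoder in $\Phi$ with a deterministic latent policy and a latent value table whose entries lie in $\eta\mathbb Z\cap[0,1]$. Since $\eta$ does not depend on $\mathcal F$, this is well defined, and
$$\log|\mathcal F|\le\log|\Phi|+SH\log\big(A(1+1/\eta)\big).$$
Because the state is decodable and $r_h$ depends only on $o_{h+1}$, an optimal policy of the latent MDP composed with $\phi^*$ attains $J^*$. Pair it with the optimal latent values of the reachable states, rounded down to the grid. Given the history and $s_h$, the mean of $\Delta_h$ is then a difference of two numbers in $[0,\eta]$. This hypothesis is $\eta$-valid. Apply Theorem 2 with $d=S$. ∎

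**Corollary 2.** Let $f$ be the hypothesis built from $Q$. When its greedy action is played at step $h$,
$$\mathbb E[\Delta_h^f\mid\tau_h]=Q_h(z_h,a_h)-Q_h^*(\tau_h)+\mathbb E[V_{h+1}^*-V_{h+1}^f\mid\tau_h].$$
The difference $Q_h-Q_h^*$ and the last term each have $L^2$-norm at most $\eta/2$. By Jensen's inequality, $f$ is $\eta$-valid. By (1), $J(\pi^f)\ge J^*-\eta/2-H\eta\ge J^*-\epsilon$. Apply Theorem 2. ∎

**Corollary 3.** Replace $V_h$ by $(V_h+C_0)/(2C_0)$ for $h\le H$, and replace $r_h$ by $r_h/(2C_0)+\frac12\mathbf 1\{h=H\}$. Values and returns now lie in $[0,1]$. Every $\Delta_h$, and every difference between expected returns, is divided by $2C_0$.

If $V$ is a link function of $\pi$, the Bellman equation of $\pi$ on pairs $(z_h^-,s_h)$ gives $\mathbb E[\Delta_h\mid\tau_{h-1},s_h]=0$ whenever $\pi_h$ is played at step $h$. So $(\pi,V)$ is $0$-valid. Apply Theorem 2 to $\Pi\times\mathcal V$ with accuracy $\epsilon/(2C_0)$. ∎
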